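# A short proof of the Fisher-consistency of $S$-estimators for functional principal components at elliptical distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

An $S$-estimator of a principal subspace minimizes the sum of the squared robust scales of the coordinates of the residuals. For functional data, these coordinates are taken on the first $p$ elements of an orthonormal basis. Boente and Salibián-Barrera (2015) proved that this procedure is Fisher-consistent, as $p\to\infty$, at centred elliptical distributions whose scatter operator has finite trace and a gap after its $q$th eigenvalue. Specifically, for a calibrated scale, the optimal $q$-dimensional subspaces converge to the principal one, and the optimal values converge to the sum of the remaining eigenvalues. Their proof uses the finite-dimensional optimality theorem for principal components and the perturbation theory of compact operators. We prove the same theorem with neither tool. The criterion is written as a single series, which is bounded above and below using Pythagoras' theorem and Bessel's inequality. The argument also gives an explicit error bound for every $p$, and contains Fisher-consistency for elliptical random vectors as a special case.

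**Key Words:** Elliptical distributions, Fisher-consistency, Functional principal components, Robust scale, Sieves.

**AMS Subject Classification:** MSC 62G35, 62H25

## 1 Introduction

The first $q$ principal directions of a random vector, or of a random curve, span the $q$-dimensional space that leaves the smallest residual variance. Since a few atypical observations can dominate a variance, several robust substitutes for this space have been studied. For multivariate data, Maronna (2005) minimized a robust scale of the distances to the fitted space. For functional data, Gervini (2008) considered spherical principal components, and Bali *et al.* (2011) considered projection pursuit.

Boente and Salibián-Barrera (2015) proposed to record the first $p$ coefficients of each observation on an orthonormal basis, and to minimize the sum of the squared robust scales of the $p$ residual coordinates. Their main theoretical result, Proposition 3.1 of their manuscript, concerns centred elliptical random elements whose scatter operator $\Gamma$ has summable eigenvalues with $\lambda_q>\lambda_{q+1}$. It states that, as $p\to\infty$, the population minimizers converge to the span of the first $q$ eigenfunctions of $\Gamma$. It also states that the minimum converges to $\sum_{k>q}\lambda_k$, the scale being calibrated to the model.

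Their proof, which is the only one we know, studies the spectrum of $\Pi_p\Gamma\Pi_p$, where $\Pi_p$ is the projection onto the span of the first $p$ basis elements. It identifies the minimizer through the optimality theorem for multivariate principal components (Seber, 1984), and shows that $\Pi_p\Gamma\Pi_p\to\Gamma$ in norm. Continuity of eigenvalues (Osborn, 1975), an eigenvalue comparison from the technical report version of Boente *et al.* (2014), and a truncation argument then give convergence of the traces. Continuity of spectral subspaces completes the proof.

In this note we show that all of these steps can be omitted. The criterion is the sum, with weights $\lambda_k$, of the squared residuals of the eigenfunctions of $\Gamma$ itself. Evaluating this series at one subspace bounds the minimum from above. Bessel's inequality bounds it from below by nearly the same number, plus a multiple of the squared distance to the principal subspace. Both limits follow from these two bounds. The minimizer is never identified, and the only spectral fact we use is the expansion of $\Gamma$ that is needed to state the theorem.

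The ingredients have precedents. That the squared robust scale of a projection of an elliptical element is a quadratic form was used by Bali *et al.* (2011) and by Boente and Salibián-Barrera (2015). Our lower bound is the weighting argument behind the maximum principle of Fan (1949), with the term containing the eigenvalue gap retained. In that form it is the curvature lemma of Vu and Lei (2013, Lemma 4.2); see also Reiß and Wahl (2020, Lemma 2.6 and (2.21)). Projecting the target space to obtain a trial space is a standard device in the analysis of the Rayleigh–Ritz method, as in Knyazev and Argentati (2010, Theorem 2.4). Their majorization bounds, combined with the curvature lemma, also lead to subspace estimates of the kind given below. Our contribution is the direct proof of the statistical theorem. None of these results is assumed in it.

Section 2 fixes the notation and states the results for random vectors. Section 3 states the theorem for Hilbert spaces, and Section 4 contains some final comments. All proofs are in the Appendix.

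## 2 $S$-estimators of the principal subspace in $\mathbb R^p$

By a *scale functional* we mean a non-negative quantity $\sigma_{\rm R}(Y)$ that depends only on the distribution of the real random variable $Y$ and satisfies $\sigma_{\rm R}(aY)=a\,\sigma_{\rm R}(Y)$ for $a\ge0$. The main example is the $M$-scale, which solves $\mathbb E\,\rho(Y/\sigma)=b$ for a given loss function $\rho$ and constant $b$, and is $0$ when $Y=0$. No other property of $\sigma_{\rm R}$ will be needed. As in the results of Boente and Salibián-Barrera (2015), the location is known and is taken to be $0$.

Fix $1\le q<p$, and write $Q_{\mathcal L}$ for the orthogonal projection onto a subspace $\mathcal L$. For a random vector $\mathbf x\in\mathbb R^p$, the $S$-functional minimizes

$$
\Psi(\mathcal L)=\sum_{j=1}^p\sigma_{\rm R}^2\big(\langle \mathbf x-Q_{\mathcal L}\mathbf x,\mathbf e_j\rangle\big)
\tag{1}
$$

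over the subspaces of dimension $q$, where $\mathbf e_1,\dots,\mathbf e_p$ is the canonical basis. Replacing the distribution of $\mathbf x$ by the empirical distribution of a sample of size $n$ gives a criterion $\widehat\Psi_n$. Its minimizers are the $S$-estimators.

We write $\mathbf x\sim\mathcal E_p(\mathbf 0,\boldsymbol\Sigma,\psi)$ when $\mathbf x$ has characteristic function $\mathbf u\mapsto\psi(\mathbf u^{\rm T}\boldsymbol\Sigma\mathbf u)$, with $\boldsymbol\Sigma\neq\mathbf 0$ symmetric and positive semi-definite. Let $Z$ be a real random variable with characteristic function $t\mapsto\psi(t^2)$. We call the scale *calibrated* if

$$
\sigma_{\rm R}(Z)=1 .
\tag{2}
$$

This is the normalization adopted by Boente and Salibián-Barrera (2015) in the proof of their Proposition 2.1, and carried over to their Proposition 3.1. Any other value $0<\sigma_{\rm R}(Z)<\infty$ multiplies the criterion by $\sigma^2_{\rm R}(Z)$ and leaves its minimizers unchanged.

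Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\boldsymbol\Sigma$, with orthonormal eigenvectors $\phi_1,\dots,\phi_p$. Put

$$
\mathcal L_*=\operatorname{span}\{\phi_1,\dots,\phi_q\},\qquad \gamma=\lambda_q-\lambda_{q+1}.
$$

We measure the discrepancy between a $q$-dimensional subspace $\mathcal L$ and $\mathcal L_*$ by

$$
D(\mathcal L)=\tfrac12\|Q_{\mathcal L}-Q_{\mathcal L_*}\|_{\rm HS}^2
=q-\operatorname{tr}(Q_{\mathcal L}Q_{\mathcal L_*})
=\sum_{k\le q}\big(1-\|Q_{\mathcal L}\phi_k\|^2\big),
\tag{3}
$$

where $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm. In particular, if $D$ tends to $0$ along a sequence of subspaces, their projections converge to $Q_{\mathcal L_*}$ in operator norm.

**Proposition 2.1.** *Let $\mathbf x\sim\mathcal E_p(\mathbf 0,\boldsymbol\Sigma,\psi)$ and assume* (2). *Then $\Psi(\mathcal L_*)=\sum_{k>q}\lambda_k$, and every $q$-dimensional subspace $\mathcal L$ satisfies*

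$$
\Psi(\mathcal L)\ge\Psi(\mathcal L_*)+\gamma\,D(\mathcal L).
$$

*Hence, if $\gamma>0$, then $\mathcal L_*$ is the only minimizer of $\Psi$.*

This inequality also gives consistency at elliptical distributions, under the uniform convergence condition of Boente and Salibián-Barrera (2015).

**Proposition 2.2.** *Under the assumptions of Proposition 2.1, suppose that $\gamma>0$. Let $\widehat{\mathcal L}_n$ minimize $\widehat\Psi_n$, and put $\omega_n=\sup_{\dim\mathcal L=q}|\widehat\Psi_n(\mathcal L)-\Psi(\mathcal L)|$. Then $D(\widehat{\mathcal L}_n)\le2\omega_n/\gamma$. In particular, if $\omega_n\to0$ almost surely, then $Q_{\widehat{\mathcal L}_n}\to Q_{\mathcal L_*}$ almost surely.*

Their Proposition 2.2 is also stated for non-elliptical distributions with a unique minimizer. That case plays no role in the main theorem, and we do not treat it.

## 3 $S$-estimators for functional data

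Let $\mathcal H$ be a real separable Hilbert space of dimension greater than $q$, with an orthonormal basis $\{\delta_j\}_{j\ge1}$. We allow $\mathcal H$ to be finite-dimensional. In that case $p$ stops at $\dim\mathcal H$, and a limit in $p$ means the value at $p=\dim\mathcal H$.

**Definition 3.1.** *Let $\Gamma\ne0$ be a compact, self-adjoint, positive semi-definite operator on $\mathcal H$. A random element $X$ of $\mathcal H$ is centred elliptical with scatter $\Gamma$ and generator $\psi$, written $X\sim\mathcal E(0,\Gamma,\psi)$, if $\mathbb E\exp(i\langle X,u\rangle)=\psi(\langle\Gamma u,u\rangle)$ for every $u\in\mathcal H$.*

This is equivalent to the definition of Bali and Boente (2009), which asks that $AX$ be elliptical with scatter $A\Gamma A^*$ and generator $\psi$ for each bounded linear map $A:\mathcal H\to\mathbb R^d$. To see this, take $u=A^*\mathbf t$ in one direction and $A=\langle\cdot,u\rangle$ in the other.

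Write $\Gamma u=\sum_k\lambda_k\langle u,\phi_k\rangle\phi_k$, where $\lambda_1\ge\lambda_2\ge\dots\ge0$ and the $\phi_k$ are orthonormal. Zero eigenvalues are included when $\Gamma$ has finite rank, and the $\phi_k$ need not span $\mathcal H$. Define $Z$, $\mathcal L_*$, $\gamma$ and $D$ as in Section 2.

For $p\ge q$, let $\Pi_p$ be the orthogonal projection onto $\mathcal H_p=\operatorname{span}\{\delta_1,\dots,\delta_p\}$, and let $\mathcal G_p$ be the set of $q$-dimensional subspaces of $\mathcal H_p$. The sieve criterion is (1) applied to the vector $\mathbf x=(\langle X,\delta_j\rangle)_{j\le p}$. The isometry $\mathbf e_j\mapsto\delta_j$ carries $\mathbf x$ to $\Pi_pX$, and $Q_{\mathcal L}\Pi_p=Q_{\mathcal L}$ for $\mathcal L\in\mathcal G_p$. The criterion is therefore

$$
\Psi_p(\mathcal L)=\sum_{j=1}^p\sigma_{\rm R}^2\big(\langle(\Pi_p-Q_{\mathcal L})X,\delta_j\rangle\big),\qquad \mathcal L\in\mathcal G_p .
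\tag{4}
$$

Our bounds involve the part of the leading components that the sieve misses, and the part of the remaining components that it keeps:

$$
\eta_p=\sum_{k\le q}\lambda_k\big(1-\|\Pi_p\phi_k\|^2\big),\qquad
T_p=\sum_{k>q}\lambda_k\|\Pi_p\phi_k\|^2 .
$$

**Proposition 3.1.** *Let $X\sim\mathcal E(0,\Gamma,\psi)$ with $\sum_k\lambda_k<\infty$, and assume* (2). *For every $p\ge q$, the criterion $\Psi_p$ attains its minimum on $\mathcal G_p$, and*

$$
\min_{\mathcal G_p}\Psi_p\le T_p,\qquad\quad
\Psi_p(\mathcal L)\ge T_p-\eta_p+\gamma\,D(\mathcal L)\quad\text{for all }\mathcal L\in\mathcal G_p .
\tag{5}
$$

*Consequently,*

$$
\lim_{p\to\infty}\ \min_{\mathcal G_p}\Psi_p=\sum_{k>q}\lambda_k .
\tag{6}
$$

*If moreover $\lambda_q>\lambda_{q+1}$, then any minimizers $\mathcal L_p$ of $\Psi_p$ converge to $\mathcal L_*$, with*

$$
\|Q_{\mathcal L_p}-Q_{\mathcal L_*}\|_{\rm HS}^2\le\frac{2\,\eta_p}{\lambda_q-\lambda_{q+1}}\longrightarrow0 .
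\tag{7}
$$

The limit (6) and the convergence in (7) are the two conclusions of Proposition 3.1 of Boente and Salibián-Barrera (2015). As in their result, the basis is arbitrary and $X$ need not have any moments.

## 4 Concluding Remarks

When $\gamma>0$, the bound (7) shows that the bias of the sieve is controlled by how well the basis represents the first $q$ eigenfunctions. Every $\mathcal L\in\mathcal G_p$ satisfies $\|Q_{\mathcal L}\phi_k\|\le\|\Pi_p\phi_k\|$, so $\eta_p\le\lambda_1D(\mathcal L)$. Hence

$$
D(\mathcal L_p)\le\frac{\eta_p}{\gamma}\le\frac{\lambda_1}{\gamma}\,\min_{\mathcal L\in\mathcal G_p}D(\mathcal L).
$$

Up to a factor that does not depend on $p$, the $S$-functional is thus as close to $\mathcal L_*$ as any member of $\mathcal G_p$. If $\lambda_1=\dots=\lambda_q>0=\lambda_{q+1}$, this factor is $1$ and both inequalities are equalities. The constant in (7) therefore cannot be reduced.

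The spaces $\mathcal H_p$ need not be nested. The inequalities (5) concern one space at a time, and the passage to the limit uses only that $\|\Pi_p\phi_k\|\to1$ for each $k$. Proposition 3.1 thus holds for any sequence of finite-dimensional spaces with this property, each with its own orthonormal basis. This is relevant for spline spaces whose knots change with $p$.

Like the theorem it reproves, Proposition 3.1 is a statement about the population criterion. We do not study the sampling error when $p$ grows with $n$.

## A Appendix

We begin with the functional result, since the other two follow from it.

**Proof of Proposition 3.1.** The variables $\langle X,u\rangle$ and $\langle\Gamma u,u\rangle^{1/2}Z$ have the same characteristic function. By (2), it follows that $\sigma_{\rm R}^2(\langle X,u\rangle)=\langle\Gamma u,u\rangle=\sum_k\lambda_k\langle u,\phi_k\rangle^2$.

Let $\mathcal L\in\mathcal G_p$ have orthonormal basis $b_1,\dots,b_q$, and put $a_k=\|Q_{\mathcal L}\phi_k\|^2\in[0,1]$. The operator $R=\Pi_p-Q_{\mathcal L}$ is the orthogonal projection onto $\mathcal H_p\cap\mathcal L^\perp$. It is self-adjoint with range in $\mathcal H_p$, so (4) and Pythagoras' theorem give

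$$
\Psi_p(\mathcal L)=\sum_{j\le p}\langle\Gamma R\delta_j,R\delta_j\rangle
=\sum_k\lambda_k\sum_{j\le p}\langle\delta_j,R\phi_k\rangle^2
=\sum_k\lambda_k\big(\|\Pi_p\phi_k\|^2-a_k\big).
\tag{A.1}
$$

The first sum is a continuous function of $(b_1,\dots,b_q)$, which ranges over a compact set. Hence the minimum is attained.

For the upper bound, choose $\mathcal L\in\mathcal G_p$ containing $\Pi_p\phi_1,\dots,\Pi_p\phi_q$. For $k\le q$ we then have $Q_{\mathcal L}\phi_k=Q_{\mathcal L}\Pi_p\phi_k=\Pi_p\phi_k$. The first $q$ terms of the last series in (A.1) vanish, and the others add up to at most $T_p$.

For the lower bound, let $\mathcal L\in\mathcal G_p$ be arbitrary. Bessel's inequality gives $\sum_ka_k=\sum_{l\le q}\sum_k\langle b_l,\phi_k\rangle^2\le q$. By (3), this means that $\sum_{k>q}a_k\le\sum_{k\le q}(1-a_k)=D(\mathcal L)$. Splitting (A.1) at $k=q$, we obtain

$$
\Psi_p(\mathcal L)-T_p+\eta_p
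=\sum_{k\le q}\lambda_k(1-a_k)-\sum_{k>q}\lambda_ka_k
\ \ge\ \lambda_qD(\mathcal L)-\lambda_{q+1}D(\mathcal L).
$$

This proves (5). In particular, every minimizer $\mathcal L_p$ satisfies

$$
T_p-\eta_p+\gamma\,D(\mathcal L_p)\ \le\ \Psi_p(\mathcal L_p)\ \le\ T_p .
\tag{A.2}
$$

Since $\|\Pi_p\phi_k\|\to1$ for each $k$, we have $\eta_p\to0$ and, by dominated convergence, $T_p\to\sum_{k>q}\lambda_k$. As $\gamma D(\mathcal L_p)\ge0$, (A.2) gives (6). Comparing its two ends gives $\gamma D(\mathcal L_p)\le\eta_p$, which is (7) when $\gamma>0$. $\square$

**Proof of Proposition 2.1.** Take $\mathcal H=\mathbb R^p$, $\Gamma=\boldsymbol\Sigma$ and $\delta_j=\mathbf e_j$. Then $\Pi_p$ is the identity, $\Psi_p=\Psi$, $\eta_p=0$ and $T_p=\sum_{k>q}\lambda_k$. By (A.1), $\Psi(\mathcal L_*)=T_p$, so the stated inequality is the second part of (5). Uniqueness follows because $D(\mathcal L)>0$ whenever $\mathcal L\ne\mathcal L_*$. $\square$

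**Proof of Proposition 2.2.** By Proposition 2.1 and the definitions of $\omega_n$ and $\widehat{\mathcal L}_n$,

$$
\gamma\,D(\widehat{\mathcal L}_n)\le\Psi(\widehat{\mathcal L}_n)-\Psi(\mathcal L_*)
\le\widehat\Psi_n(\widehat{\mathcal L}_n)-\widehat\Psi_n(\mathcal L_*)+2\omega_n\le2\omega_n .
$$

The convergence of the projections now follows from (3). $\square$
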